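\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defs}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{The Resolution Limit of Exact Sparse Representation Recovery\\ for Group BLASSO in Dimension Two and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how far apart $n$ vector-valued spikes in $\R^D$, $D\geq2$, must be for the Group BLASSO to achieve Exact Sparse Representation Recovery (ESRR) from low-pass measurements. For every family of amplitudes, the critical separation is comparable to a power of an explicit Lorentz norm of that family. This holds for all Bochner--Riesz filters below the critical index, up to an additive constant, or an additive logarithm for the ideal filter. We give two applications. For the ideal filter, ESRR at a bounded multiple of the Rayleigh length requires an order of $n^{1-1/D}$ channels, and any larger power of $n$ suffices for random amplitudes. With one channel, the critical separation grows polynomially in $n$, like $n^{1/6}$ in the plane, and we express its exact asymptotic constant through the optimal sphere packing density of $\R^D$.
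\end{abstract}

\section{Introduction}

In \cite{CDG1,CDG2}, Carioni and Del Grande developed a theory of \emph{Exact Sparse Representation Recovery} (ESRR) for convex regularizers and applied it to the Group BLASSO
\begin{equation}\label{P}
\min_{\mu}\ \frac12\|K\mu-y_0-w\|_Y^2+\lambda\|\mu\|_{TV}. \tag{$\mathcal P_\lambda(y_0+w)$}
\end{equation}
Here $\mu$ is a measure with values in $\R^d$, where $d$ is the number of channels, $w$ is the noise, and $y_0=K\mu_0$ with
\begin{equation}\label{mu0}
\mu_0=\sum_{j=1}^n c_ja_j\delta_{x_j},\qquad c_j>0,\quad a_j\in\R^d,\quad |a_j|=1 .
\end{equation}
ESRR means that, for small $\lambda$ and $\|w\|_Y/\lambda$, the minimizer is unique and consists of exactly $n$ spikes close to those of $\mu_0$. In \cite[Theorem 6.2]{CDG2}, as in \cite{DP,GP}, the hypothesis for ESRR is a non-degeneracy condition on a dual certificate. This leaves two questions. Which measures satisfy the condition? What is gained by having several channels?

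Without noise, a separation of a few Rayleigh lengths gives exact recovery of any number of spikes \cite{CFG,FG}. Much less is known about ESRR. Duval and Peyr\'e \cite{DP} tested their condition numerically for the ideal low-pass filter. Ferreira Da Costa and Chi \cite{FC} found a resolution limit for two close spikes on the line, possibly accompanied by distant ones, and left higher dimensions open. Li and Tang \cite{LT} treated any number of spikes in one dimension, after reweighting the data term to obtain a rapidly decaying kernel. Poon, Keriven and Peyr\'e \cite{PKP} gave sufficient separations in any dimension, which may grow with $n$. On a grid, the benefit of diverse channels is known for random designs and random coefficients \cite{OWJ,ER}.

In this paper we answer both questions for radial low-pass filters on $\R^D$, $D\geq2$. Given $a=(a_1,\dots,a_n)$, let $H(a)$ be the smallest separation, in units of the inverse cut-off frequency, that guarantees ESRR wherever the spikes are placed. For the ideal filter, Theorem \ref{main} states that, up to an additive $O(\log n)$,
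\[
H(a)\asymp\Big(\max_{|b|=1}\ \max_{\pi}\ \sum_{m=1}^n m^{-\frac{D+1}{2D}}\,|\langle a_{\pi(m)},b\rangle|\Big)^{\frac2{D+1}},
\]
where $\pi$ runs over the permutations of $\{1,\dots,n\}$. To the same accuracy, the best resolution attainable with $d$ channels is $(n^{1-1/D}/d)^{1/(D+1)}$, and random amplitudes attain it (Theorem \ref{channels}). In the plane, the critical number of channels is therefore $\sqrt n$. For $d=1$ we find the exact asymptotics of $H(a)$, which are the same for all sign patterns (Theorem \ref{scalar}).

The main difficulty is that the kernel is not integrable, so the interpolation system defining the certificate is not diagonally dominant. We invert it in a discrete version of the norms of Agmon and H\"ormander \cite{AH}, which exploit the oscillation of the kernel.

\section{Low-pass measurements of vector measures}

Fix $D\geq2$ and $0\leq s<\frac{D-1}{2}$. Let $\sigma$ be the probability measure on the unit ball of $\R^D$ with density proportional to $(1-|\xi|^2)^s$. We regard $Y=L^2(\sigma;\mathbb C^d)$ as a real Hilbert space and set
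\[
K:M(\R^D;\R^d)\to Y,\qquad K\mu(\xi)=\int e^{-i\xi\cdot x}\,d\mu(x).
\]
The total variation is taken with respect to the Euclidean norm of $\R^d$. The case $s=0$ is the ideal low-pass filter, that is, a circular aperture when $D=2$. The pre-adjoint
\[
K_*\phi(x)=\operatorname{Re}\int\phi(\xi)e^{i\xi\cdot x}\,d\sigma(\xi)
\]
is smooth and vanishes at infinity, and all its partial derivatives are bounded by $\|\phi\|_Y$. We use the exponents
\[
\nu=\frac{D+1}2+s,\qquad q=\frac D\nu,\qquad p=\frac{D}{D-\nu},\qquad\text{so that}\quad \frac1p+\frac1q=1 .
\]
The letters $c,C$ denote positive constants that depend only on $D$ and $s$. In particular they do not depend on $n$ or $d$.

The kernel $k(x)=\int e^{i\xi\cdot x}d\sigma(\xi)$ equals $\Gamma(\nu+\frac12)(2/|x|)^{\nu-1/2}J_{\nu-1/2}(|x|)$, see \cite[Chapter IV]{SW}. Hence
\begin{equation}\label{asy}
k(x)=A|x|^{-\nu}\cos\Big(|x|-\frac{\nu\pi}2\Big)+O(|x|^{-\nu-1}),\qquad A=\frac{2^\nu\,\Gamma(\nu+\frac12)}{\sqrt\pi},
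\end{equation}
as $|x|\to\infty$, and the derivatives of the remainder obey the same bound. We also have
\begin{equation}\label{kb}
|\nabla^ik(x)|\leq C(1+|x|)^{-\nu}\quad(0\leq i\leq3),\qquad 1-|k(x)|\geq c\min\{1,|x|^2\}.
\end{equation}
Finally, we set $\ell=-(2\nu+1)\nabla k$, so that $\ell(0)=0$ and $\nabla\ell(0)$ is the identity matrix.

\subsection{The resolution limit}

Following \cite{DP,CDG2}, let $N_{\alpha,\lambda_0}=\{(\lambda,w):0<\lambda\leq\lambda_0,\ \|w\|_Y\leq\alpha\lambda\}$. We say that \emph{ESRR holds at $\mu_0$} if for every $\eps>0$ there are $\alpha,\lambda_0>0$ with the following property. For all $(\lambda,w)\in N_{\alpha,\lambda_0}$, problem \ref{P} has a unique minimizer, and this minimizer has the form \eqref{mu0} with parameters within $\eps$ of $(c_j,a_j,x_j)$. Points are called \emph{$h$-separated} if their mutual distances are at least $h$.

\begin{defs}[Resolution limit]
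Let $a=(a_1,\dots,a_n)$, $n\geq2$, be unit vectors of $\R^d$. Then $H(a)$ is the infimum of all $h>0$ such that ESRR holds at \eqref{mu0} for all $c_j>0$ and all $h$-separated $x_1,\dots,x_n\in\R^D$.
\end{defs}

For a filter with cut-off frequency $f_c$, the corresponding physical distance is $H(a)/(2\pi f_c)$.

\section{Non-degenerate certificates}

\subsection{Duality and optimality conditions}

Minimizers of \ref{P} exist by weak* compactness. A measure $\mu$ is a minimizer if and only if $\eta=K_*(y_0+w-K\mu)/\lambda$ satisfies
\begin{equation}\label{opt}
\|\eta\|_\infty\leq1,\qquad\int\eta\cdot d\mu=\|\mu\|_{TV}.
\end{equation}
By strict convexity of the data term, all minimizers share $K\mu$ and $\eta$.

Parametrize measures with $n$ spikes by $t=(m_j,x_j)_j$, with $m_j\in\R^d\setminus\{0\}$. Put $\Phi(t)=K(\sum_jm_j\delta_{x_j})$ and $R(t)=\sum_j|m_j|$. Let $t_0$ correspond to $\mu_0$ and let $G=\Phi'(t_0)$. Exponentials with distinct frequencies are linearly independent over the polynomials on any open set. Thus $G$ is injective, and $K$ is injective on finitely supported measures.

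The \emph{vanishing derivatives pre-certificate} of \cite{DP,GP} is
\[
\eta_V=K_*\phi_V,\qquad \phi_V=G(G^*G)^{-1}\nabla R(t_0).
\]
Equivalently, it is the unique function of the form
\begin{equation}\label{form}
\eta_V=\sum_{j=1}^n\psi_j,\qquad\psi_j(x)=k(x-x_j)\,u_j+\big(\beta_j\cdot\ell(x-x_j)\big)\,a_j,\qquad u_j\in\R^d,\ \beta_j\in\R^D,
\end{equation}
such that $\eta_V(x_j)=a_j$ and $\nabla\langle\eta_V,a_j\rangle(x_j)=0$ for all $j$. With $B_j=\eta_V-\psi_j$, these conditions become the invertible linear system
\begin{equation}\label{sys}
u_j=a_j-B_j(x_j),\qquad\beta_j=-\nabla\langle B_j,a_j\rangle(x_j).
\end{equation}

\subsection{Non-degeneracy}

We call $\eta_V$ \emph{non-degenerate} if $|\eta_V|<1$ outside $\{x_1,\dots,x_n\}$ and $\nabla^2|\eta_V|^2(x_j)$ is negative definite for every $j$. The next criterion is due to Duval and Peyr\'e \cite{DP} for scalar measures on the torus, and a vector version of part a) is in \cite{GP}. We include the proof because our domain is not compact.

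\begin{proposition}\label{crit}
\begin{enumerate}
\item[a)] If $\eta_V$ is non-degenerate, then ESRR holds at $\mu_0$, with errors $O(\lambda)$ in all parameters.
\item[b)] If $\|\eta_V\|_\infty>1$, then there are $\alpha,\lambda_0>0$ such that, for all $(\lambda,w)\in N_{\alpha,\lambda_0}$, the support of every minimizer has more than $n$ points.
\end{enumerate}
\end{proposition}

\begin{proof}
The critical points of the objective among measures with $n$ spikes solve
\begin{equation}\label{cp}
\Phi'(t)^*\big(y_0+w-\Phi(t)\big)=\lambda\nabla R(t).
\end{equation}
Since $G^*G$ is invertible, the implicit function theorem gives, for small $(\lambda,w)$, a unique solution $\tilde t=(\tilde m_j,\tilde x_j)_j$ near $t_0$. For $\|w\|_Y\leq\lambda$ it satisfies
\[
\tilde t-t_0=(G^*G)^{-1}\big(G^*w-\lambda\nabla R(t_0)\big)+O(\lambda^2).
\]
If $\Pi$ is the orthogonal projection onto the range of $G$, it follows that
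\[
\tilde\phi:=\frac{y_0+w-\Phi(\tilde t)}\lambda=\phi_V+\frac{(I-\Pi)w}\lambda+O(\lambda).
\]
So on $N_{\alpha,\lambda_0}$, with $\alpha\leq1$, the function $\tilde\eta=K_*\tilde\phi$ is within $O(\alpha+\lambda)$ of $\eta_V$ in $C^2(\R^D)$. By \eqref{cp}, $\tilde\eta(\tilde x_j)=\tilde m_j/|\tilde m_j|$ and $\nabla|\tilde\eta|^2(\tilde x_j)=0$.

In case a), for small $\alpha$ and $\lambda_0$, the function $|\tilde\eta|^2$ is strictly concave on fixed balls around the $x_j$ and smaller than $1$ outside them. Hence $|\tilde\eta|<1$ except at the $\tilde x_j$. By \eqref{opt}, $\sum_j\tilde m_j\delta_{\tilde x_j}$ is a minimizer and every minimizer is supported on the $\tilde x_j$. Injectivity of $K$ on such measures gives uniqueness.

In case b), choose $\alpha$ so that $\|\tilde\eta\|_\infty>1$ for all small $\lambda$. Suppose that there are minimizers $\mu_i$ with at most $n$ spikes, for parameters $\lambda_i\to0$ and $\|w_i\|_Y\leq\alpha\lambda_i$. Comparing with $\mu_0$ shows that $\|\mu_i\|_{TV}$ is bounded and $K\mu_i\to y_0$. Every weak* cluster point has at most $n$ spikes and data $y_0$, so it equals $\mu_0$. Thus $\mu_i$ eventually has exactly $n$ spikes, and its parameters converge to $t_0$ after relabelling. They solve \eqref{cp}, so they coincide with $\tilde t$. This contradicts \eqref{opt}.
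\end{proof}

We verify non-degeneracy near a spike by comparison with a model function.

\begin{lemma}\label{comp}
Let $T\geq1$ and $\kappa>0$. Let $f,\tilde f:\{|x|\leq T\}\to\R^d$ have $C^2$ norms at most $W$. Suppose that $|f|^2$ and $|\tilde f|^2$ have value $1$ and zero gradient at the origin, and that $|\tilde f|\leq1-\kappa(1-|k|)$. Then
\[
|f(x)|^2\leq1-\big(c\kappa T^{-2}-CW\|f-\tilde f\|_{C^2}\big)|x|^2\qquad\text{for }|x|\leq T.
\]
\end{lemma}

\begin{proof}
By \eqref{kb}, $|\tilde f|^2\leq|\tilde f|\leq1-c\kappa T^{-2}|x|^2$. Now apply Taylor's formula to $|f|^2-|\tilde f|^2=\langle f-\tilde f,f+\tilde f\rangle$.
\end{proof}

\section{Interactions between separated spikes}

In this section $x_1,\dots,x_n$ are $h$-separated and $h\geq1$. Given a centre $z\in\R^D$, we divide the indices into shells:
\[
I_0=\{j:|x_j-z|<h\},\qquad I_l=\{j:2^{l-1}h\leq|x_j-z|<2^lh\}\quad(l\geq1).
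\]
Note that $\#I_l\leq C2^{lD}$. An \emph{interaction matrix} is an $n\times n$ matrix $E$ with zero diagonal and entries $E_{jj'}=\tilde k(x_j-x_{j'})$ for $j\neq j'$. Here $\tilde k$ is $k$, a component of $\ell$, or a first partial derivative of one of these. We write $E_{l,m}$ for the block with rows in $I_l$ and columns in $I_m$.

\begin{lemma}\label{block}
The $\ell^2$ operator norms of the blocks of an interaction matrix satisfy $\|E_{l,m}\|\leq C/h$ for all $l,m$, and
\[
\|E_{l,m}\|\leq\frac Ch\,2^{-s\max\{l,m\}}\,2^{-|l-m|/2}\qquad\text{if }|l-m|\geq2 .
\]
\end{lemma}

\begin{proof}
We may assume $z=0$. Put $\tau(\xi)=\big||\xi|-1\big|$ and, for $R\geq1$, $w_R=(1+R\tau)^{-D-1}$.

\emph{Step 1: the tail of the kernel.} We have $\tilde k(x)=\int f(\xi)e^{i\xi\cdot x}d\xi$, where $f$ is a polynomial times the density of $\sigma$. Off the unit sphere, $|\nabla^if|\leq C_i\tau^{s-i}$ for all $i\geq0$. Choose a Schwartz function $\chi$ whose Fourier transform equals $1$ near $0$ and is supported in the open unit ball. Let $\chi_R=R^D\chi(R\,\cdot)$ and $f_R=f-f*\chi_R$. We claim that
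\begin{equation}\label{tail}
\tilde k(x)=\int f_R(\xi)e^{i\xi\cdot x}d\xi\quad\text{for }|x|\geq R,\qquad\text{and}\qquad|f_R|\leq CR^{-s}w_R .
\end{equation}
The identity follows from the support condition. If $\tau=\tau(\xi)\leq1/R$, the bound follows from $|f(\xi-\zeta)|\leq C(\tau+|\zeta|)^s$.

If $\tau>1/R$, fix an integer $i\geq s+D+1$. The Taylor polynomial of $f$ at $\xi$ of degree $i-1$ approximates $f(\xi-\zeta)$ within $C\tau^{s-i}|\zeta|^i$ for every $\zeta$. For $|\zeta|\leq\tau/2$ this is Taylor's theorem, and for $|\zeta|>\tau/2$ it follows by bounding each term separately. Convolution with $\chi_R$ reproduces polynomials, so $|f_R(\xi)|\leq CR^{-s}(R\tau)^{s-i}$. This proves \eqref{tail}.

\emph{Step 2: a large sieve bound.} For $v\in\R^n$ let $\hat v(\xi)=\sum_jv_je^{i\xi\cdot x_j}$. Take a non-negative Schwartz function that is at least $1$ on the unit cube and has Fourier support in the open unit ball. When $|\hat v|^2$ is integrated against a translate of this function rescaled to width $1/h$, the off-diagonal terms vanish. Hence the integral of $|\hat v|^2$ over any cube of side $1/h$ is at most $Ch^{-D}\|v\|_2^2$. On such a cube $w_h$ is constant up to a factor $C$, and $\int w_h\leq C/h$. Summing over cubes gives
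\begin{equation}\label{sieve}
\int w_h|\hat v|^2\leq\frac Ch\|v\|_2^2 .
\end{equation}

\emph{Step 3: a gain for localized sequences.} Let $h\leq r\leq R$, and suppose that $v_j=0$ whenever $|x_j|>r$. Let $\varphi$ be an even Schwartz function whose Fourier transform equals $1$ on the unit ball, and let $\varphi_r=r^D\varphi(r\,\cdot)$. Then $\hat v=\hat v*\varphi_r$, so $|\hat v|^2\leq C|\hat v|^2*|\varphi_r|$.

A sphere meets a cube of side $1/r$ in area at most $Cr^{1-D}$, so the average of $w_R$ over such a cube is at most $Cr/R$. On cubes at distance at least $1/r$ from the unit sphere, we have $w_R\leq C(r/R)w_r$ pointwise. In both cases the average of $w_R$ is at most $C(r/R)$ times the infimum of $w_r$ on the cube. Since $w_r(\xi')\leq w_r(\xi)(1+r|\xi-\xi'|)^{D+1}$, we obtain $w_R*|\varphi_r|\leq C(r/R)w_r$. Using $w_r\leq w_h$ and \eqref{sieve},
\begin{equation}\label{trace}
\int w_R|\hat v|^2\leq\frac Ch\,\frac rR\,\|v\|_2^2 .
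\end{equation}

\emph{Step 4: conclusion.} Take $R=h$ in \eqref{tail}. By \eqref{sieve} and Cauchy--Schwarz, the matrix with entries $\int f_h(\xi)e^{i\xi\cdot(x_j-x_{j'})}d\xi$ has norm at most $C/h$. Deleting its diagonal gives $E$ and at most doubles the norm. This proves the first assertion.

Now let $l\geq m+2$, and let $v'$ and $v$ be supported in $I_l$ and $I_m$ respectively. The two shells are at distance at least $R=2^{l-2}h$. By \eqref{tail},
\[
|\langle v',Ev\rangle|\leq CR^{-s}\Big(\int w_R|\hat v'|^2\Big)^{1/2}\Big(\int w_R|\hat v|^2\Big)^{1/2}.
\]
We bound the first integral by \eqref{sieve}, and the second by \eqref{trace} with $r=2^mh$. The case $m\geq l+2$ is symmetric.
\end{proof}

For $v\in\R^n$, let $v_1^*\geq\dots\geq v_n^*$ be the numbers $|v_j|$ in decreasing order. For $0\leq\eps\leq\frac1{4D}$ we define a Lorentz norm and a weighted norm by
\[
[v]_\eps=\sum_{m=1}^nm^{-1/q+\eps}\,v_m^*,\qquad\|v\|_{z,\eps}=\sum_{l\geq0}2^{-l(\frac12+s-D\eps)}\|v\|_{\ell^2(I_l)} .
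\]

\begin{lemma}\label{weight}
Let $S$ be the number of non-empty shells around $z$, and let $E$ be an interaction matrix. With the convention $1/0=\infty$,
\begin{align}
\|Ev\|_{z,\eps}&\leq\frac Ch\min\Big\{\frac1s,\frac1\eps,S\Big\}\,\|v\|_{z,\eps},\label{w1}\\
\sum_{|x_j-z|\geq h/2}|v_j|\,|x_j-z|^{-\nu}&\leq Ch^{-\nu}\|v\|_{z,\eps},\label{w2}\\
\|v\|_{z,\eps}&\leq C[v]_\eps .\label{w3}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{block}, for every $m$,
\[
\sum_l2^{(m-l)(\frac12+s-D\eps)}\|E_{l,m}\|\leq\frac Ch\Big(1+\sum_{l\leq m-2,\ I_l\neq\emptyset}2^{-ls}\,2^{-D\eps(m-l)}\Big).
\]
This gives \eqref{w1}. Inequality \eqref{w2} is Cauchy--Schwarz on each shell, since $\nu-D/2=\frac12+s$.

If $v$ is the indicator of a set of $m$ indices, summing two geometric series gives
\[
\|v\|_{z,\eps}\leq C\sum_l2^{-l(\nu-\frac D2-D\eps)}\min\{m,2^{lD}\}^{1/2}\leq Cm^{1/p+\eps}\leq C[v]_\eps .
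\]
In general, $|v|$ is a non-negative combination of indicators of nested sets, and $[\,\cdot\,]_\eps$ is additive on this decomposition. The triangle inequality then gives \eqref{w3}.
\end{proof}

We apply these estimates to one direction in $\R^d$ at a time. For a unit vector $b\in\R^d$ put
\[
\theta_j=\langle a_j,b\rangle,\qquad v_j=\langle u_j,b\rangle,\qquad\gamma^i_j=\beta_j^i\,\theta_j\quad(1\leq i\leq D),
\]
where $\beta_j^i$ are the components of $\beta_j$. Let $M=\max_j\max\{1,|u_j|,|\beta_j|\}$. The first equation in \eqref{sys} gives
\begin{equation}\label{chan}
v=\theta-E_0v-\sum_{i=1}^DE_i\gamma^i,\qquad\text{where}\quad\|\gamma^i\|_{z,\eps}\leq M\|\theta\|_{z,\eps},
\end{equation}
and $E_0,\dots,E_D$ are interaction matrices.

Let $B^z=\sum_{|x_j-z|\geq h/2}\psi_j$ be the field of the spikes far from $z$. This sum omits at most one spike, and $B^{x_j}=B_j$. By \eqref{kb} and \eqref{w2},
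\begin{equation}\label{far}
\|\langle B^z,b\rangle\|_{C^2(\{|x-z|\leq h/4\})}\leq Ch^{-\nu}\Big(\|v\|_{z,\eps}+\sum_i\|\gamma^i\|_{z,\eps}\Big).
\end{equation}
For the lower bounds we also need to control $M$ when this field is not small.

\begin{lemma}\label{apriori}
If $h\geq C$ and $\|\eta_V\|_\infty\leq1$, then $M\leq C$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a Schwartz function whose Fourier transform is radial, non-negative and supported in the open unit ball. Normalize it so that the Schwartz function $k_0=k*\varphi$ has $k_0(0)=1$. Then $\nabla k_0(0)=0$, and $\nabla^2k_0(0)$ is a negative multiple of the identity.

The function $\eta_V*\varphi$ and its gradient are bounded by $C$. Moreover, $\eta_V*\varphi$ is given by \eqref{form} with $k_0$ and $-(2\nu+1)\nabla k_0$ in place of $k$ and $\ell$. Evaluate it and its gradient at $x_j$. By the rapid decay of $k_0$, the other spikes contribute at most $CM/h$. Hence $M\leq C+CM/h$.
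\end{proof}

\section{The resolution limit of exact sparse representation recovery}

For a family $a$ of $n\geq2$ unit vectors we define
\[
L_\eps(a)=\max_{|b|=1}\big[(\langle a_j,b\rangle)_j\big]_\eps,\qquad L(a)=L_0(a),\qquad
\vartheta_n=\begin{cases}1&\text{if }s>0,\\ \log n&\text{if }s=0.\end{cases}
\]
The quantity $L(a)$ is of order $1$ for orthonormal vectors and of order $n^{1/p}$ for collinear ones.

\begin{theorem}[Resolution limit]\label{main}
For every $d\geq1$, $n\geq2$ and every family $a$ of $n$ unit vectors of $\R^d$,
\[
c\,L(a)^{1/\nu}-C\vartheta_n\ \leq\ H(a)\ \leq\ C\,L(a)^{1/\nu}+C\vartheta_n .
\]
\end{theorem}

The theorem follows from two more precise statements, which we use again in the next section.

\begin{proposition}\label{suff}
There are constants $C_0,C_1$ with the following property. Let $h\geq C_0$. Put $\eps=0$ if $s>0$, and $\eps=C_0/(4Dh)$ if $s=0$. If $h^\nu\geq C_1L_\eps(a)$, then $\eta_V$ is non-degenerate for all $h$-separated positions. In particular $H(a)\leq h$.
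\end{proposition}

\begin{proof}
Let $\Lambda=h^{-\nu}L_\eps(a)$. For $C_0$ large, \eqref{w1} shows that every interaction matrix has norm at most $\frac12$ for $\|\cdot\|_{z,\eps}$, for every centre $z$. By \eqref{chan} and \eqref{w3},
\[
\|v\|_{z,\eps}+\sum_i\|\gamma^i\|_{z,\eps}\leq CML_\eps(a).
\]
Since $b$ is arbitrary, \eqref{far} bounds the $C^2$ norm of $B^z$ on $\{|x-z|\leq h/4\}$ by $CM\Lambda$. Taking $z=x_j$ and using \eqref{sys}, we get $M\leq1+CM\Lambda$. For $C_1$ large this gives $M\leq2$, and therefore $|u_j-a_j|+|\beta_j|\leq C\Lambda$.

It follows that $\eta_V(x_j+\cdot)$ is within $C\Lambda$ of $k(\cdot)\,a_j$ in $C^2$ of the unit ball. Lemma \ref{comp}, with $T=\kappa=1$, gives $|\eta_V(x)|^2\leq1-c|x-x_j|^2$ for $|x-x_j|\leq1$. If $z$ is at distance at least $1$ from all spikes, then
\[
|\eta_V(z)|\leq\sup_{|x|\geq1}|k(x)|+C\Lambda<1 .
\]
So $\eta_V$ is non-degenerate, and Proposition \ref{crit} a) applies.
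\end{proof}

\begin{proposition}\label{nec}
There are constants $c_2,C_2$ with the following property. Let $b$ be a unit vector, let $I\subset\{1,\dots,n\}$ be non-empty, and put $\theta=(\langle a_j,b\rangle)_{j\in I}$. Let $(z_j)_{j\in I}$ be distinct non-zero points of $\Z^D$. Put $\vartheta=1$ if $s>0$, and $\vartheta=1+\log(\max|z_j|/\min|z_j|)$ if $s=0$. If
\begin{equation}\label{neccond}
h\geq C_2\vartheta\qquad\text{and}\qquad c_2\sum_{j\in I}|\theta_j|\,|z_j|^{-\nu}-\frac{C_2\vartheta}h\,[\theta]_0>h^\nu,
\end{equation}
then $\|\eta_V\|_\infty>1$ for some $h$-separated positions. In particular $H(a)\geq h$.
\end{proposition}

\begin{proof}
We first consider only the spikes in $I$. By \eqref{asy}, for large $r$ the interval $[r,r+10]$ contains a local maximum of the radial profile of $k$ with value at least $cr^{-\nu}$. It also contains a local minimum with value at most $-cr^{-\nu}$. We may therefore move $2hz_j$ radially outwards, by at most $10$, to a point $x_j$ with
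\[
\ell(x_j)=0,\qquad\theta_j\,k(x_j)\geq c\,|\theta_j|\,(h|z_j|)^{-\nu}.
\]
For $h\geq20$ these points are $h$-separated. The terms containing $\beta_j$ vanish at the origin, so
\[
\langle\eta_V(0),b\rangle=\sum_j\theta_jk(x_j)+\sum_j(v_j-\theta_j)k(x_j).
\]

Suppose that $\|\eta_V\|_\infty\leq1$. Then $M\leq C$ by Lemma \ref{apriori}. By \eqref{w1}, the interaction matrices have norm at most $C\vartheta/h\leq\frac12$ for $\|\cdot\|_{0,0}$. Hence \eqref{chan} and \eqref{w3} give $\|v-\theta\|_{0,0}\leq C(\vartheta/h)[\theta]_0$. By \eqref{w2},
\[
1\geq\langle\eta_V(0),b\rangle\geq h^{-\nu}\Big(c\sum_j|\theta_j|\,|z_j|^{-\nu}-\frac{C\vartheta}h[\theta]_0\Big).
\]
This contradicts \eqref{neccond} for suitable $c_2$ and $C_2$. Thus $|\eta_V(x_*)|>1$ at some point $x_*$.

Now add the remaining spikes, and send them to infinity while their mutual distances also tend to infinity. The system \eqref{sys} converges to the direct sum of the system for $I$ and an identity. So $\eta_V(x_*)$ converges to its previous value, and eventually $|\eta_V(x_*)|>1$. Proposition \ref{crit} b) shows that ESRR fails.
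\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $s>0$ the upper bound is Proposition \ref{suff}. For $s=0$ it follows from the same proposition, because $L_\eps(a)\leq n^\eps L(a)\leq eL(a)$ when $h\geq C\log n$.

For the lower bound, choose $b$ attaining $L(a)$, and relabel so that $|\theta_1|\geq\dots\geq|\theta_n|$. Enumerate $\Z^D\setminus\{0\}$ as $z_1,z_2,\dots$ by increasing norm, so that $|z_m|\asymp m^{1/D}$. With $I=\{1,\dots,n\}$ we have
\[
\vartheta\leq C\vartheta_n,\qquad[\theta]_0=L(a),\qquad\sum_m|\theta_m|\,|z_m|^{-\nu}\geq cL(a).
\]
Thus \eqref{neccond} holds whenever $C\vartheta_n\leq h\leq cL(a)^{1/\nu}$. If this interval is empty, the lower bound is trivial.
\end{proof}

\begin{rem}
The obstruction concerns the penalized problem with the given data term. If we interpolate with the Schwartz kernel $k_0$ of Lemma \ref{apriori}, the fields $B^z$ are $O(M/h)$. The proof of Proposition \ref{suff} then produces a non-degenerate certificate in $\operatorname{Im}K_*$ for all $h\geq C$. Noiseless recovery therefore holds at a separation independent of $n$ and $d$. So does ESRR after a smooth reweighting of the data, as in \cite{LT}. Theorem \ref{main} shows that such a reweighting cannot be dispensed with in general.
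\end{rem}

\section{Channels and resolution}

We now ask how many channels are needed to reach a given resolution. The critical number is
\[
d_*=n^{2/p}=n^{1-(1+2s)/D}.
\]

\begin{theorem}\label{channels}
Let $n\geq2$ and $d\geq1$.
\begin{enumerate}
\item[a)] Every family $a$ of $n$ unit vectors of $\R^d$ satisfies
\[
H(a)\geq c\,(d_*/d)^{1/(2\nu)}-C .
\]
\item[b)] Let $a_1,\dots,a_n$ be independent and uniform on the unit sphere of $\R^d$. With probability at least $1-1/n$,
\[
H(a)\leq C\,(d_*/d)^{1/(2\nu)}+C\vartheta_n .
\]
On the same event, if $d\geq d_*n^\delta$ for some $\delta\in(0,1]$, then $H(a)\leq C/\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $b$ be uniform on the unit sphere and put $Z_j=d\langle a_j,b\rangle^2$. Then $\mathbb EZ_j=1$ and $\mathbb EZ_j^2\leq3$. The Paley--Zygmund and Markov inequalities give
\[
\mathbb P\big(\tfrac12\leq Z_j\leq24\big)\geq\tfrac1{12}-\tfrac1{24}=\tfrac1{24}.
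\]
Hence, for some $b$, there is a set $I$ of $m\geq n/24$ indices on which $|\theta_j|\asymp d^{-1/2}$. Assign to these indices the lattice points $z_{m+1},\dots,z_{2m}$ of the enumeration above. They all have norm of order $m^{1/D}$, so $\vartheta\leq C$. Both $\sum_{j\in I}|\theta_j||z_j|^{-\nu}$ and $[\theta]_0$ are of order $n^{1/p}d^{-1/2}$. Thus \eqref{neccond} holds whenever $C\leq h\leq c(d_*/d)^{1/(2\nu)}$.

b) We use the following case of \cite[Theorem 5.39]{V}. An $m\times d$ matrix whose rows are independent and uniform on the sphere of radius $\sqrt d$ has norm at most $\sqrt m+C\sqrt d+t$, with probability at least $1-2e^{-ct^2}$.

Apply this to every set of $m$ indices, with $ct^2=4m\log(en/m)$. There are at most $(en/m)^m$ such sets, and $(en/m)^m\geq en$ for $1\leq m\leq n$. The total failure probability, over all $m$, is therefore at most $2n(en)^{-3}\leq1/n$. On the complementary event, for all unit vectors $b$ and all $m$,
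\[
\theta_m^*\leq\Big(\frac1m\sum_{i\leq m}(\theta_i^*)^2\Big)^{1/2}\leq C\Big(\frac1{\sqrt m}+\sqrt{\frac{\log(en/m)}d}\Big).
\]
For $0\leq\eps\leq\frac1{4D}$ we have $\frac1q+\frac12-\eps\geq1+\frac1{4D}$. Summing over $m$ gives
\[
L_\eps(a)\leq C\big(1+n^\eps\sqrt{d_*/d}\,\big).
\]
With $\eps=0$, Theorem \ref{main} gives the first bound. If $d\geq d_*n^\delta$ and $\eps\leq\delta/2$, then $L_\eps(a)\leq C$. Proposition \ref{suff} then applies with $h=C/\delta$.
\end{proof}

\begin{rem}
Part b) holds simultaneously for all positions, including positions chosen after seeing the amplitudes. For $s>0$, the theorem determines $1+\inf_aH(a)$ up to a constant factor for all $n$ and $d$. For $s=0$ it does so when $d\leq d_*/(\log n)^{D+1}$, and when $d\geq d_*n^\delta$ with $\delta$ fixed. In between we obtain the upper bound $O(\log n)$, and we do not know the exact order.
\end{rem}

\section{Scalar BLASSO and sphere packings}

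As a second application we take $d=1$, so that $a_j=\pm1$. Let $\Delta_D$ be the maximal density of a packing of $\R^D$ by equal balls \cite{CS}; for example $\Delta_2=\pi/\sqrt{12}$. We write $\|\cdot\|_q$ for the $L^q$ norm with respect to the uniform probability measure on $\mathbb S^{D-1}$. For $x\neq0$ and $\omega\in\mathbb S^{D-1}$, set
\[
\Psi_x(\omega)=e^{i\omega\cdot x}-k(x)-i\,\omega\cdot\ell(x),\qquad g_x=\frac{|\Psi_x|}{1-|k(x)|},\qquad Q=\sup_{x\neq0}\|g_x\|_q .
\]
By rotation invariance, $Q$ is the supremum of an explicit function of the single variable $|x|$. Both $\Psi_x$ and $\nabla_\omega\Psi_x$ are $O(|x|^2)$ near $x=0$. By \eqref{kb}, the family $\{g_x:0<|x|\leq T\}$ is thus bounded and equi-Lipschitz for every $T$. Moreover $g_x\to1$ uniformly as $|x|\to\infty$. Hence $1\leq Q<\infty$.

\begin{theorem}\label{scalar}
As $n\to\infty$, uniformly over $a\in\{-1,1\}^n$,
\[
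H(a)=(1+o(1))\,h_n,\qquad h_n=2\,\Delta_D^{1/D}\,(pAQ)^{1/\nu}\;n^{\frac1\nu-\frac1D}.
\]
\end{theorem}

The packing density enters through the following lemma.

\begin{lemma}\label{pack}
For continuous $g\geq0$ on $\mathbb S^{D-1}$, let $P_n(g)$ be the supremum of $\sum_j|z_j|^{-\nu}g(z_j/|z_j|)$ over all $1$-separated sets of at most $n$ points with $|z_j|\geq\frac12$. Then
\[
n^{-1/p}P_n(g)\longrightarrow p\,(2^D\Delta_D)^{1/q}\,\|g\|_q ,
\]
uniformly for $g$ in relatively compact subsets of $C(\mathbb S^{D-1})$. The limit is unchanged if we require $|z_j|\geq1$.
\end{lemma}

\begin{proof}
Put $f(z)=|z|^{-\nu}g(z/|z|)$, and let $V$ be the volume of the unit ball. The set $U=\{f>1\}$ is bounded and Jordan measurable, with volume $V\|g\|_q^q$. Also $\{f>t\}=t^{-1/\nu}U$.

The maximal number of $1$-separated points in a large cube, per unit volume, tends to $2^D\Delta_D/V$. Covering $U$ by small cubes, we see that every $1$-separated set has at most
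\[
\big(2^D\Delta_D\|g\|_q^q+o(1)\big)\,t^{-q}
\]
points in $\{f>t\}$ as $t\to0$. So the $m$-th largest value of $f$ on the set is at most
\[
\big((2^D\Delta_D)^{1/q}\|g\|_q+o(1)\big)\,m^{-1/q}
\]
as $m\to\infty$, uniformly in the set. It is also at most $2^\nu\max g$. Since $\sum_{m\leq n}m^{-1/q}\sim pn^{1/p}$, the upper bound follows.

For the centres of a periodic packing of density $\Delta'$, both estimates are asymptotic equalities with $\Delta'$ in place of $\Delta_D$. This remains true after deleting the points with $|z|<1$. Periodic packings have densities arbitrarily close to $\Delta_D$, which gives the lower bound.

Finally, $|P_n(g)-P_n(g')|\leq P_n(1)\|g-g'\|_\infty\leq Cn^{1/p}\|g-g'\|_\infty$. This gives the uniformity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{scalar}]
Fix $\rho>0$, let $h=\rho h_n$, and consider $h$-separated positions. In this proof, constants may depend on $\rho$, and the error terms are uniform in the positions and the signs. The number $h_n$ is chosen so that
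\[
Ah_n^{-\nu}\,n^{1/p}\,p\,(2^D\Delta_D)^{1/q}=1/Q .
\]
For a centre $z$, write $r_j=|x_j-z|$ and $\omega_j=(x_j-z)/r_j$. Lemma \ref{pack} gives
\begin{equation}\label{pk}
A\sum_{r_j\geq h/2}r_j^{-\nu}g(\omega_j)\leq\rho^{-\nu}\,\frac{\|g\|_q}Q+o(1),
\end{equation}
uniformly for $g$ in relatively compact sets.

\emph{Step 1: reduction to plane waves.} Take $b=1$, so that $\theta=a$ and $v=u$. Since $a_j^2=1$, the second equation in \eqref{sys} reads $\gamma_j^i=-\partial_iB_j(x_j)$. Thus each of the sequences $u-a,\gamma^1,\dots,\gamma^D$ is minus a sum of interaction matrices applied to $u,\gamma^1,\dots,\gamma^D$.

Choose $\eps=1/\log n$. By \eqref{w1}, these matrices have norm $O(\log n/h)=o(1)$ for $\|\cdot\|_{z,\eps}$. By \eqref{w3}, $\|a\|_{z,\eps}\leq Cn^{1/p}\leq Ch^\nu$. Therefore
\[
\|u-a\|_{z,\eps}+\sum_i\|\gamma^i\|_{z,\eps}=o(h^\nu).
\]
By \eqref{far} and \eqref{sys}, $M\leq C$. By \eqref{kb} and \eqref{w2}, $B^z$ differs from $\sum_{r_j\geq h/2}a_jk(\cdot-x_j)$ by $o(1)$ in $C^2(\{|x-z|\leq h/4\})$. Now insert \eqref{asy}. For every fixed $T$ we obtain, in $C^2(\{|x|\leq T\})$,
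\begin{equation}\label{wave}
B^z(z+x)=A\sum_{r_j\geq h/2}a_jr_j^{-\nu}\operatorname{Re}\big(e^{-i(r_j-\nu\pi/2)}e^{i\omega_j\cdot x}\big)+o(1).
\end{equation}
Indeed, the errors in the expansion sum to $O_T(\sum_jr_j^{-\nu-1})=O_T(1/h)$.

Suppose now that $z=x_m$ is one of the spikes. By \eqref{sys},
\[
\eta_V(z+x)=a_mk(x)+B^z(z+x)-B^z(z)k(x)-\nabla B^z(z)\cdot\ell(x).
\]
Hence $\eta_V(z+\cdot)=F+o(1)$ in $C^2(\{|x|\leq T\})$, where
\begin{equation}\label{model}
F(x)=a_mk(x)+A\sum_{j\neq m}a_jr_j^{-\nu}\operatorname{Re}\big(e^{-i(r_j-\nu\pi/2)}\Psi_x(\omega_j)\big).
\end{equation}
The function $F$ is bounded in $C^2$, and it satisfies $F(0)=a_m$ and $\nabla F(0)=0$.

\emph{Step 2: recovery for $\rho>1$.} Let $z$ be at distance at least $T$ from all spikes. Use \eqref{wave} at $x=0$, inequality \eqref{pk} with $g=1$, and $Q\geq1$. This gives
\[
|\eta_V(z)|\leq CT^{-\nu}+\rho^{-\nu}+o(1).
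\]
Fix $T\geq1$ so that the right-hand side is smaller than $1$ for large $n$.

Near a spike, \eqref{model} and \eqref{pk} with $g=g_x$ give, uniformly for $0<|x|\leq T$,
\[
|F(x)|\leq|k(x)|+\big(\rho^{-\nu}+o(1)\big)\big(1-|k(x)|\big).
\]
For large $n$, Lemma \ref{comp} applies with $\kappa=(1-\rho^{-\nu})/2$. So $\eta_V$ is non-degenerate, and $H(a)\leq\rho h_n$.

\emph{Step 3: failure for $\rho<1$.} Choose $x\neq0$ with $\|g_x\|_q>\rho^\nu Q$. Let $z_1,\dots,z_{n-1}$, with $|z_j|\geq1$, be asymptotically extremal in Lemma \ref{pack} for $g_x$. Put $x_n=0$, and choose a sign $e$ such that $a_nk(x)=e|k(x)|$. For $j<n$, move the point $(h+4\pi)z_j$ radially outwards, by less than $2\pi$, to a point $x_j$ such that, with centre $z=0$,
\[
a_j\operatorname{Re}\big(e^{-i(r_j-\nu\pi/2)}\Psi_x(\omega_j)\big)=e\,|\Psi_x(\omega_j)| .
\]
The points $x_1,\dots,x_n$ are $h$-separated, and $r_j=(1+o(1))h|z_j|$ uniformly in $j$. By \eqref{model},
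\[
|\eta_V(x)|=|k(x)|+\big(1-|k(x)|\big)\,\rho^{-\nu}\,\frac{\|g_x\|_q}Q+o(1).
\]
This exceeds $1$ for large $n$. Proposition \ref{crit} b) gives $H(a)\geq\rho h_n$. Letting $\rho\to1$ completes the proof.
\end{proof}

\begin{rem}
Theorem \ref{scalar} includes positive spikes, so the failure does not rely on cancellations between opposite signs. It also gives the resolution in a fixed field of view. The unit ball contains $O(r^{-D})$ points at mutual distance at least $r$, and the configurations of Step 3 can be chosen with diameter $O(hn^{1/D})$. Consider the ideal filter with a large cut-off frequency $f_c$. After rescaling, the smallest separation that guarantees ESRR for all finitely supported scalar measures in the unit ball is of order $f_c^{-(D+1)/(2D)}$. In the plane this is $f_c^{-3/4}$, whereas the Rayleigh length is of order $f_c^{-1}$.
\end{rem}

\begin{thebibliography}{99}
\bibitem{AH} S.~Agmon and L.~H\"ormander. Asymptotic properties of solutions of differential equations with simple characteristics. \emph{J. Analyse Math.}, 30, 1976.
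\bibitem{CFG} E.~J. Cand\`es and C.~Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.}, 67, 2014.
\bibitem{CDG1} M.~Carioni and L.~Del Grande. A general theory for exact sparse representation recovery in convex optimization. arXiv:2311.08072, 2023.
\bibitem{CDG2} M.~Carioni and L.~Del Grande. Exact sparse representation recovery in signal demixing and Group BLASSO. arXiv:2406.09922, 2024.
\bibitem{CS} J.~H. Conway and N.~J.~A. Sloane. \emph{Sphere Packings, Lattices and Groups}. Springer, third edition, 1999.
\bibitem{DP} V.~Duval and G.~Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.}, 15, 2015.
\bibitem{ER} Y.~C. Eldar and H.~Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\bibitem{FG} C.~Fernandez-Granda. Super-resolution of point sources via convex programming. \emph{Inf. Inference}, 5, 2016.
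\bibitem{FC} M.~Ferreira Da Costa and Y.~Chi. On the stable resolution limit of total variation regularization for spike deconvolution. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
\bibitem{GP} M.~Golbabaee and C.~Poon. An off-the-grid approach to multi-compartment magnetic resonance fingerprinting. \emph{Inverse Problems}, 38, 2022.
\bibitem{LT} Q.~Li and G.~Tang. Approximate support recovery of atomic line spectral estimation: a tale of resolution and precision. \emph{Appl. Comput. Harmon. Anal.}, 48, 2020.
\bibitem{OWJ} G.~Obozinski, M.~J. Wainwright and M.~I. Jordan. Support union recovery in high-dimensional multivariate regression. \emph{Ann. Statist.}, 39, 2011.
\bibitem{PKP} C.~Poon, N.~Keriven and G.~Peyr\'e. Support localization and the Fisher metric for off-the-grid sparse regularization. In \emph{Proc. AISTATS}, 2019.
\bibitem{SW} E.~M. Stein and G.~Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.
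\bibitem{V} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
\end{thebibliography}

\end{document}
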